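# THE MAXIMAL ORDER OF MULTI-POINT METHODS FOR SCALAR EQUATIONS UNDER WEAK CONDITIONS, AND THE WORTH OF ONE DERIVATIVE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximal local order of deterministic methods that use $n$ evaluations to solve a real scalar equation of finite smoothness $s>1$. The evaluations may be arbitrary bounded linear functionals. The answer is a generalized Fibonacci number, and its growth rate is the best order per evaluation with unlimited memory. In particular, the secant method has optimal order on $C^2$. For $C^\infty$ equations we find the exact maximal order obtainable from function values and one value of the $k$th derivative, taken after more than $k$ function values. Finally, for methods that open with two function values, or with $F$ and $F'$ at the starting point, we list all evaluation patterns that reach the Kung–Traub bound $2^{n-1}$. All other such patterns have order at most $7\cdot2^{n-4}$.

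2020 *Mathematics Subject Classification*: 65H05, 65Y20.

*Key words and phrases*: multi-point method, super-Halley method, maximal order, weak conditions, Kung–Traub bound.

**1. Introduction.** This paper concerns the speed with which an iterative method can approach a simple solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Argyros and George [1] studied a family of super-Halley methods for (1.1) in Banach spaces. One step from $x$ uses the four evaluations

$$F(x),\qquad F'(x),\qquad F''\big(x-\tfrac13F'(x)^{-1}F(x)\big),\qquad F(v), \tag{1.2}$$

where $v$ is computed from the first three. Wang, Kou and Shi [12] had obtained the R-order $5+q$ when $F'''$ is Hölder continuous with exponent $q$. In [1], local convergence is derived from conditions on $F'$ and $F''$ alone, and the order is left to numerical estimation. This raises two questions.

- $(\mathcal Q_1)$ What order can any method reach when $F$ has few derivatives?
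- $(\mathcal Q_2)$ How much can a derivative at a shifted point contribute to the order?

We study both for real functions of one variable. Our upper bounds therefore apply to methods designed for all Banach spaces, while the matching constructions are scalar.

For analytic $F$, Kung and Traub [8] constructed methods of order $2^{n-1}$ with $n$ evaluations and conjectured that this is maximal. Woźniakowski [13] proved the conjecture for Hermitian information, and Meersman [9] studied three evaluations. Colbrook [5] recently proved it in general. Castro Marín [4] gave another proof for values of $F$ and $F'$, with a smaller bound when each derivative node is also a function node. Under Hölder conditions, rates are known for interpolation methods [7, 11], and the average cost of zero finding was found up to constant factors in [10]. Shifted derivative nodes go back to Jarratt [6] and Brent [2]. These works do not determine the best order under finite smoothness, or the patterns that attain $2^{n-1}$ for general $n$.

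Theorem 2.3 answers $(\mathcal Q_1)$ for deterministic methods. Let $s=r+q$, where $r\ge1$ is an integer and $0<q\le1$. The maximal order on $C^s$ with $n$ bounded linear evaluations is the number $p_n$ given by

$$p_n=p_{n-1}+\dots+p_{n-r}+q\,p_{n-r-1}\quad(n\ge1),\qquad p_0=1,\quad p_n=0\ \ (n<0). \tag{1.3}$$

For $n\ge2$ it equals $2^{n-1}$ exactly when $s\ge n$. With a bounded second derivative, as in [1], four evaluations give order at most $5$.

Section 3 treats $(\mathcal Q_2)$ on $C^\infty$. Suppose that one value of $F^{(k)}$ is inserted among function values, with more than $k$ of them before it and at least $k$ after it. Then it multiplies the maximal order by exactly

$$1+\frac{k+2}{2^{k+1}},\qquad\text{that is, by}\quad \frac74,\ \frac32,\ \frac{21}{16},\ \dots\quad\text{for } k=1,2,3,\dots.$$

Theorem 3.3 also gives the exact factor when fewer than $k$ values follow. Theorem 3.4 finds the equality cases of the Kung–Traub bound for the two usual openings of a method.

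From [5] we take the idea of an adversary that moves the root away from zeros of Wronskians, together with the initial scaling. The diagonal construction of a single bad function comes from [3, 5]. The new ingredients are a recursion for Wronskian volumes that accounts for finite smoothness, and an estimate for one derivative functional based on polynomials with real zeros.

Section 2 deals with weak conditions, Section 3 with derivative evaluations, and Section 4 contains examples.

**2. Local convergence analysis under weak conditions.** Let $D=[-1,1]$, $s=r+q$ as above, and $K=r+1$. The space $C^s$ consists of the functions on $D$ whose $r$th derivative is $q$-Hölder if $q<1$, and continuously differentiable if $q=1$. The norm $\|F\|$ is the maximum of $\sup|F^{(i)}|$, $0\le i\le r$, and the $q$-Hölder constant of $F^{(r)}$. "Smooth" means $C^\infty$.

An *$n$-evaluation method* receives a starting point $x$ and chooses bounded linear functionals $L_1,\dots,L_n$ on $C^s$. Each choice may depend on $x$ and on the earlier answers $L_iF$. The method then returns a number $\varphi_F(x)$ determined by $x$ and the answers. Its rules are deterministic and otherwise arbitrary; where undefined, they are extended in any way.

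The *order* of the method on a class is the supremum of those $p$ for which

$$\varphi_F(x)-x^*=O(|x-x^*|^p)\qquad(x\to x^*)$$

for every $F$ in the class and every simple zero $x^*\in(-1,1)$. The constant may depend on $F$ and $x^*$. A *method with memory* continues indefinitely, keeps all answers, and returns $y_n$ after $n$ evaluations.

Let $\lambda\in(1,2)$ be the solution of

$$\lambda^{-1}+\dots+\lambda^{-r}+q\lambda^{-r-1}=1. \tag{2.1}$$

Induction in (1.3) gives $\lambda^{n-r}\le p_n\le\lambda^n$ for $n\ge0$.

Let $w$ be a polynomial of degree at most $r$ with values in a Euclidean space. Define

$$W_m(w,t)=|w(t)\wedge w'(t)\wedge\dots\wedge w^{(m-1)}(t)|,\qquad 1\le m\le K.$$

For $J=[t_0-h,t_0+h]$, let $\sigma_1(w,J)\ge\dots\ge\sigma_K(w,J)\ge0$ be the singular values of the matrix whose columns are the $K$ coefficients of $\tau\mapsto w(t_0+h\tau)$. Put $S_m=\sigma_1\cdots\sigma_m$. In the next two lemmas, $c$ and $C$ denote positive constants depending only on $s$.

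LEMMA 2.1.

(a) *For $t\in J$ we have $h^{m(m-1)/2}W_m(w,t)\le CS_m(w,J)$.*

(b) *There is a point $t$ in the middle half of $J$ at which $h^{m(m-1)/2}W_m(w,t)\ge cS_m(w,J)$ for all $m\le K$.*

(c) *If $J'\subset J$, then $\sigma_i(w,J')\ge c(|J'|/|J|)^r\sigma_i(w,J)$.*

*Proof.* By scaling we may take $J=[-1,1]$. Enlarging the Euclidean space if necessary, write $w=\sum\sigma_iP_ie_i$. Here the vectors $e_i$ are orthonormal, and the polynomials $P_i$ are orthonormal in the coefficient norm. With $\operatorname{Wr}$ denoting the Wronskian,

$$W_m^2=\sum_{|A|=m}\Big(\prod_{i\in A}\sigma_i\Big)^2\operatorname{Wr}(P_i:i\in A)^2.$$

This gives (a).

Independent polynomials have a nonzero Wronskian. Since the orthonormal bases form a compact set, the maximum of $\prod_m|\operatorname{Wr}(P_1,\dots,P_m)|$ on $[-1/2,1/2]$ is at least $c$. Every factor is bounded above, so every factor is bounded below at a maximum point. This proves (b).

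For (c), the change of variable from $J$ to $J'$ acts on coefficients by a matrix whose inverse has norm at most $C(|J|/|J'|)^r$. ∎

Let $\Lambda$ be a finite list of functionals. We call it *free at $\alpha$* if every polynomial of degree at most $r$ agrees near $\alpha$ with a smooth function annihilated by $\Lambda$.

A *state* for $\Lambda$ consists of a smooth function $F$, a zero $\alpha$ of $F$, and a smooth map $w$ from $D$ to a Euclidean space, such that:

- $\|a\cdot w\|\le1$ for every unit vector $a$, and $\Lambda$ annihilates every component of $w$;
- $R=|w(\alpha)|>0$ and $I=[\alpha-R,\alpha+R]\subset D$;
- on $I$, the map $w$ is a polynomial of degree at most $r$.

The components of $w$ are perturbations that the method cannot yet detect. We write $W_m=W_m(w,\alpha)$, so that $W_1=R$.

LEMMA 2.2. *Let $(F,\alpha,w)$ be a state for a list $\Lambda$ of $j$ functionals, with $|F'|\le2$. Let $L$ be another functional, $y\in\mathbb R$ and $0<\eta\le1/8$. Then there is a state $(\tilde F,\tilde\alpha,\tilde w)$ for $\Lambda\cup\{L\}$ such that $\Lambda$ annihilates $\tilde F-F$, the list $\Lambda\cup\{L\}$ is free at $\tilde\alpha$, and*

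$$\|\tilde F-F\|\le4\eta,\qquad|\tilde\alpha-\alpha|\le\eta R,\qquad|\tilde\alpha-y|\ge\eta R/2,\qquad\tilde R\le\eta R, \tag{2.2}$$

$$\tilde W_m\ge\gamma W_{m+1}R^{m-1}\quad(1\le m\le r),\qquad\tilde W_K\ge\gamma W_KR^{s-1}, \tag{2.3}$$

*where $\gamma=c(\eta/(j+2))^C$.*

*Proof.* The constants in $\gamma$ may change from line to line. One of the two intervals $\alpha\pm[\eta R/2,\eta R]$ has distance at least $\eta R/2$ from $y$. Divide it into $j+2$ equal parts, with centers $t_a$ and length $4h$, where $h=\eta R/(8(j+2))$.

Fix a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. The functions

$$\psi_{a,i}(t)=h^s\chi(\tau)\tau^i,\qquad\tau=(t-t_a)/h,\quad0\le i\le r,$$

have norms at most $C$. Consider their images in $\mathbb R^{j+1}$ under $\Lambda\cup\{L\}$. Among these images choose a basis of their span with maximal volume. By Cramer's rule, every image is a combination of the chosen ones with coefficients of modulus at most $1$.

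At most $j+1$ functions have been chosen, so for some $a$ none of the $\psi_{a,i}$ is chosen. Subtract from these $\psi_{a,i}$ the corresponding combinations, and divide by $C(j+2)$. We obtain a map $\nu:D\to\mathbb R^K$, annihilated by $\Lambda\cup\{L\}$, whose scalar products with unit vectors have norm at most $1$. Moreover,

$$\nu=\frac{ch^s}{j+2}(1,\tau,\dots,\tau^r)\qquad\text{on }J=[t_a-h,t_a+h].$$

Let $Q$ be the orthogonal projection onto $L(w)^\perp$, and put $v=\frac12(Qw,\nu)$. This map satisfies the first requirement of a state for $\Lambda\cup\{L\}$. Singular values interlace under a projection of corank at most one, and they do not decrease when components are appended. Hence Lemma 2.1(c) gives

$$\sigma_i(v,J)\ge\gamma\sigma_{i+1}(w,I)\quad(i\le r),\qquad\sigma_K(v,J)\ge\gamma R^s.$$

Since $|w'|\le1$, we have $|w|\le2R$ on $I$, and so $\sigma_1(w,I)\le CR$. Therefore

$$S_m(v,J)\ge\gamma S_{m+1}(w,I)/R\quad(m\le r),\qquad S_K(v,J)\ge\gamma S_K(w,I)R^{s-1}.$$

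Choose $\tilde\alpha$ by Lemma 2.1(b) for $v$ and $J$. Apply Lemma 2.1(a) to $w$ and $I$, and use $h\le R$. This yields (2.3) for $W_m(v,\tilde\alpha)$.

We have $0<|v(\tilde\alpha)|\le C_1R$ for a constant $C_1\ge1$. Put $\tilde w=hv/(2C_1R)$. Then $\tilde R\le h/2$, so $[\tilde\alpha-\tilde R,\tilde\alpha+\tilde R]\subset J$. The estimates (2.3) persist, and the components of $\nu$ show that the enlarged list is free at $\tilde\alpha$.

Finally, put

$$\tilde F=F-F(\tilde\alpha)\,\frac{w(\tilde\alpha)\cdot w}{|w(\tilde\alpha)|^2}.$$

Then $\tilde F(\tilde\alpha)=0$. Since $|F(\tilde\alpha)|\le2\eta R$ and $|w(\tilde\alpha)|\ge R/2$, we get $\|\tilde F-F\|\le4\eta$. ∎

In terms of $E_m=-\log W_m$, the estimates (2.3) read

$$\tilde E\le AE+\log(1/\gamma)\mathbf 1, \tag{2.4}$$

where $\mathbf 1=(1,\dots,1)$ and $A$ is the nonnegative matrix given by

$$(AE)_m=E_{m+1}+(m-1)E_1\quad(m\le r),\qquad(AE)_K=E_K+(s-1)E_1.$$

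On the differences $e_m=E_m-E_{m-1}$, with $E_0=0$, this matrix acts by

$$(e_1,\dots,e_K)\mapsto(e_1+e_2,\ \dots,\ e_1+e_K,\ qe_1). \tag{2.5}$$

The differences of $\mathbf 1$ are $(1,0,\dots,0)$. Unwinding (2.5) gives the recurrence (1.3), and hence

$$(A^n\mathbf 1)_1=p_n. \tag{2.6}$$

THEOREM 2.3. *Let $s>1$.*

(a) *Every $n$-evaluation method has order at most $p_n$ on $C^s$.*

(b) *Let a method with memory, a starting point $x\in(-1/2,1/2)$ and $\delta\in(0,1/2]$ be given. There are $F\in C^s$, within distance $\delta$ of $t\mapsto t-x$, and $C>0$ such that the unique zero of $F$ satisfies*

$$|y_n-x^*|\ge\exp(-C\lambda^n)\qquad\text{for every }n\ge0.$$

(c) *There is a method using only function values with the following property. If $F^{(r)}$ is $q$-Hölder and $x$ is close enough to a simple zero $x^*$, its approximation $x_n$ after $n$ values satisfies*

$$|x_n-x^*|\le(C|x-x^*|)^{p_n}\qquad\text{for every }n,$$

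*with $C$ independent of $n$ and $x$. Thus both* (a) *and* (b) *are sharp.*

*Proof.* (a) *One stage.* Let $F$ be smooth, at distance less than $1/2$ from the identity, with zero $\alpha$. Let $\Lambda$ be free at $\alpha$, and let $\delta>0$ be small. Choose smooth functions $u_i$, annihilated by $\Lambda$, that equal $(t-\alpha)^i$ near $\alpha$.

For small $\varepsilon>0$, the map $w=c(\varepsilon u_0,u_1,\dots,u_r)$ defines a state with $R\le\varepsilon$ and all $W_m\ge c\varepsilon$. From now on constants may depend on the stage, but not on $\varepsilon$.

Start the method at $x=\alpha+\varepsilon$, and fix $\eta\le1/8$ with $4(n+1)\eta<\delta$. Whenever the method requests a functional, apply Lemma 2.2 and answer with the new function. Earlier answers are unchanged. After $n$ answers apply the lemma once more, with $L=0$ and $y$ equal to the output.

The zero moves by at most $\varepsilon/7$ in total. By (2.2), (2.4) and (2.6), the final function $\tilde F$ and its zero satisfy

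$$c\varepsilon\le|x-\tilde\alpha|\le C\varepsilon,\qquad|\varphi_{\tilde F}(x)-\tilde\alpha|\ge c\varepsilon^{p} \tag{2.7}$$

with $p=p_n$. Also $\|\tilde F-F\|<\delta$, the list $\Lambda$ annihilates $\tilde F-F$, and $\Lambda$ enlarged by this run is free at $\tilde\alpha$.

*Passage to one function.* Start from $F(t)=t$ and the empty list, and repeat the stage. At stage $i$ take $\varepsilon$ so small that the starting point $x^{(i)}$ and the output $y^{(i)}$ satisfy

$$0<|x^{(i)}-\tilde\alpha|<1/i,\qquad|y^{(i)}-\tilde\alpha|>|x^{(i)}-\tilde\alpha|^{p+1/i}.$$

Choose the successive values of $\delta$ with sum less than $1/2$, and so small that these strict inequalities remain true for the limiting zero $x^*$. The functions converge in $C^s$. The functionals are continuous, so the limit gives the same answers in every recorded run. It violates every order greater than $p$.

(b) Start from $F(t)=t-x$ and a state as above. At step $j=0,1,\dots$ apply Lemma 2.2 with $L=L_{j+1}$, $y=y_j$ and $\eta_j=\delta2^{-j-3}$. The perturbations have total norm at most $\delta$, and the limit reproduces all answers.

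After step $j$ the zero moves by at most $R_{j+1}/7\le\eta_jR_j/7$. Thus $|y_j-x^*|\ge\eta_jR_j/4$. At step $j$ we have $\log(1/\gamma)\le C(j+1)$, so (2.4) and (2.6) give

$$-\log R_n\le C\sum_{j=0}^n(j+1)p_{n-j}\le C\lambda^n.$$

This proves (b).

(c) We use classical inverse interpolation [8, 11]; compare [7]. Put $x_0=x$, $x_1=x+F(x)$ and $f_i=F(x_i)$. Let $G$ be the local inverse of $F$. For $j\ge2$, let $x_j$ be the value at $0$ of the polynomial interpolating $G$ at the last $\min(j,K)$ of the points $f_0,\dots,f_{j-1}$. Stop if some $f_i$ vanishes.

Divided differences of $G$ of order at most $r$ are bounded. Those of order $r+1$ are at most $Cd^{q-1}$ in modulus, where $d$ is the diameter of their nodes. In the interpolation error at $0$ with $K$ nodes we have $d\ge|f_{j-K}|$. Hence

$$|f_j|\le C|f_{j-1}|\cdots|f_{j-r}|\,|f_{j-r-1}|^q\qquad(j\ge2),$$

where factors with negative indices are omitted.

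For $x$ close to $x^*$ it follows that $|f_2|<\min(|f_0|,|f_1|)$ and that $|f_j|$ decreases strictly from then on. The nodes are therefore distinct. The exponents on the right have sum at least $\min(s,2)>1$, so multiplying all $f_i$ by a large constant $M$ removes $C$. Induction gives $M|f_j|\le(M\max(|f_0|,|f_1|))^{p_j}$, which proves (c). ∎

REMARK 2.4. 1. For $s=2$ the method in (c) is the secant method, and $\lambda=(1+\sqrt5)/2$. Values of $F''$ are admissible evaluations on $C^2$, but they cannot improve this order.

2. The function in (a) can be taken arbitrarily close to the identity. For $s=2$ it then satisfies conditions (2.12)–(2.16) of [1] with $M<3/2$.

3. For $s\ge n$ the bound in (a) is the Kung–Traub bound. In that range the counterexample of [5] is entire, which we do not claim for ours.

**3. Local convergence analysis with derivative evaluations.** In this section orders are taken on $C^\infty(D)$. A method has *pattern* $(k_1,\dots,k_n)$ if its $i$th evaluation is $F^{(k_i)}(z_i)$, where $z_i\in D$ is chosen adaptively. It has a *standard opening* if it begins with $F(x),F(z_2)$ or with $F(x),F'(x)$.

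We first estimate one derivative functional. Let $\omega$ be monic of degree $j$, with real zeros of moduli $0<\Delta_1\le\dots\le\Delta_j\le2$. Let $0<|z|\le2$, $k\ge1$ and $N>k$. Define

$$u_m=t^m\omega,\qquad b_m=u_m^{(k)}(z),\qquad b=(b_0,\dots,b_N),\qquad\theta_m=\frac{|(b_m,\dots,b_N)|}{|b|},$$

with $\theta_m=1$ if $b=0$. Put $d_i=\max(|z|,\Delta_i)$ for $1\le i\le j$, and set $d_i=|z|$ for $i\le0$ and $d_i=1$ for $i>j$.

LEMMA 3.1. *There are $c,c_0\in(0,1)$, depending only on $j,k,N$, such that the following hold for $1\le m<N$.*

(a) *We always have $\theta_m\ge c\,d_{k-m}d_{k-m+1}\cdots d_k$.*

(b) *If $i=\max(k-m+1,1)\le j$ and $d_{k-m}\le c_0\Delta_i$, then $\theta_m\ge c\,d_{k-m+1}\cdots d_k$.*

*Proof.* Let $M_m=\prod_{i=k-m+1}^jd_i$. The number $b_m/k!$ is the sum of all products obtained by omitting $k$ linear factors of $u_m(z)$. Hence $|b_m|\le CM_m$ and $|b|\le CM_0$.

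Under the hypothesis of (b), consider the terms that omit the $k$ zeros of least modulus. They are equal to one another, and have modulus at least $cM_m$. Every other term is at most $Cc_0M_m$ in modulus. For small $c_0$ we get $|b_m|\ge cM_m$, which proves (b).

We turn to (a). If $m<k-j$, then $b_{k-j}=k!$ gives $\theta_m\ge c$. So let $m\ge k-j$, and note that

$$b_{m+1}=zb_m+k\,u_m^{(k-1)}(z). \tag{3.1}$$

*Case 1: $k\le j$ and $\Delta_k\le2|z|$.* Put $d=3|z|$. For $i\le k-2$, Rolle's theorem shows that $P=u_m^{(i)}$ has only real zeros $\xi$, and that one of them lies within $d$ of $z$. If $P(z)\ne0$, Laguerre's identity gives, at $z$,

$$P'^2-PP''=P^2\sum_\xi(z-\xi)^{-2}\ge P^2/d^2.$$

Thus in all cases $|P(z)|\le d|P'(z)|+d^2|P''(z)|$. Downward induction on $i$ and (3.1) yield

$$|u_m^{(i)}(z)|\le C|z|^{k-1-i}(|b_m|+|b_{m+1}|)\qquad(0\le i\le k).$$

For $a<m$, apply Leibniz's rule to $u_a=t^{a-m}u_m$. It gives $|b_a|\le C|z|^{a-m-1}(|b_m|+|b_{m+1}|)$. Hence $\theta_m\ge c|z|^{m+1}$. This is (a), because $d_i\le2|z|$ for $i\le k$.

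*Case 2: fewer than $k$ zeros of $\omega$ have modulus at most $2|z|$.* Put

$$d=d_{k-m},\qquad\tau_0=z/d,\qquad P(\tau)=u_m(d\tau)/(d^kM_m).$$

Then $P$ is a product of real linear factors whose coefficient norms are bounded above and below, and $k$ of them are monic. We claim that $|P^{(k-1)}(\tau_0)|+|P^{(k)}(\tau_0)|\ge c$.

Otherwise, pass to a limit along a sequence of counterexamples. The limit polynomial has degree at least $k$ and only real zeros, and its $(k-1)$st derivative has a multiple zero at the limiting $\tau_0$. By Rolle's theorem, the polynomial itself has a zero of multiplicity at least $k+1$ there.

If $\tau_0\ne0$, then $k+1$ zeros of $\omega$ equal $z(1+o(1))$, contrary to Case 2. If $\tau_0=0$, then eventually $d=\Delta_{k-m}$, and at most $k-1$ zeros of $u_m$ have modulus less than $d$. This is again a contradiction.

The claim and (3.1) give $|b_m|+|b_{m+1}|\ge cdM_m$, and (a) follows. ∎

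We next adapt the stage in the proof of Theorem 2.3(a). Consider a method with a standard opening whose first derivative evaluation after the opening has order $k\ge1$ and position $j+1\ge3$. Put

$$l=n-j-1,\qquad\rho=\varepsilon^{2^{j-1}},\qquad\pi_m=2^{-m}\ \ (1\le m\le l),\qquad\pi_{l+1}=2^{-l}.$$

The weights $\pi_m$ have sum $1$. Take $N=n+k+1$ and an integer $s$ with $r\ge N+n+\max k_i$.

*Cut-offs.* At the start of the stage, suppose that no node of an earlier run equals the zero $\alpha$. Fix $n+1$ smooth cut-offs that equal $1$ near $\alpha$ and vanish near the earlier nodes. Choose them to be locally constant outside pairwise disjoint closed sets. For any $n$ new nodes, one of them, say $\chi$, is locally constant at every node. If a polynomial $u$ is annihilated by the new evaluations, then $\chi u$ is annihilated by both the old and the new ones.

*The first $j+1$ answers.* Start at $x=\alpha+\varepsilon$ and give the first answer. Write

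$$\omega_i=\prod_{a\le i}(t-z_a),\qquad\delta_i=|z_i-\alpha|,\qquad B_i=\delta_1\cdots\delta_i,$$

where $\alpha$ is always the current zero. For $i=1,\dots,j$, before answering at $z_{i+1}$, move the zero a distance $\eta B_i$ away from $z_{i+1}$. This is done by subtracting a multiple of $\chi\omega_i$, of norm at most $C\eta$.

Since $B_i\le2^n\delta_a$ for $a\le i$, a small fixed $\eta$ ensures that all later moves of this kind change each $\delta_a$ by a factor of at most $2$. Thus $\delta_1$ is comparable to $\varepsilon$, and

$$\delta_{i+1}\ge cB_i,\qquad B_{i+1}\ge cB_i^2.$$

Move the origin to the current zero, and put $\omega=\omega_j$, $z=z_{j+1}$ and $B=B_j$. Then

$$|z|\ge cB,\qquad B\ge c\rho,\qquad\Delta_i\ge c\rho^{2^{-i}}\quad(1\le i<j). \tag{3.2}$$

Moreover,

$$\text{either}\quad B\ge c\rho^{3/4},\quad\text{or}\quad\Delta_{i-1}\le c_0\Delta_i\ \text{ for }2\le i<j. \tag{3.3}$$

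Indeed, if the second alternative fails, then $\delta_i>c_0\min_{a<i}\delta_a\ge c\varepsilon^{2^{i-3}}$ for some $3\le i\le j$. Hence $B_i\ge c\varepsilon^{3\cdot2^{i-3}}$, and repeated squaring gives the first alternative.

*The remaining answers.* Let $u=(u_0,\dots,u_N)$, and let $Q$ be the orthogonal projection onto $b^\perp$. For a small constant $c$, the map $w=c\chi Qu$ defines a state with $R\le\varepsilon/4$. The vector $u^{(i)}(0)$ has $i$th coordinate $i!\,\omega(0)$, and its later coordinates vanish. For $b\ne0$ we therefore have

$$W_m=c^m\,\frac{|u(0)\wedge\dots\wedge u^{(m-1)}(0)\wedge b|}{|b|}\ge cB^m\theta_m.$$

The same lower bound holds if $b=0$.

Finish the run by $l+1$ applications of Lemma 2.2, as before. By induction, $l$ iterations of (2.5) turn the first entry into $2^l\sum_{m\le l+1}\pi_me_m$. Consequently, if

$$B\ge c\rho^{a}\qquad\text{and}\qquad\theta_m\ge c\rho^{e_1+\dots+e_m}\quad(m\le l+1),$$

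then (2.7) holds with

$$p=2^{n-2}\Big(a+\sum_{m=1}^{l+1}\pi_me_m\Big). \tag{3.4}$$

The final list is free at the final zero. Since $r\ge\max k_i$, no node equals that zero, and the stage can be repeated. We let $s$ tend to infinity with the stage, so that the limit function is smooth. Thus any upper bound for (3.4) that is available in every run bounds the order of the method.

THEOREM 3.3. *Let $k\ge1$, $j\ge k+1$, $l\ge0$ and $n=j+1+l$. Consider methods that use $j$ function values, the first at the starting point, then one value of $F^{(k)}$, and then $l$ function values. Their maximal order on $C^\infty$ is $2^{n-2}(1+\Gamma)$, where*

$$\Gamma=\begin{cases}(k+2)/2^{k+1},&l\ge k,\\(l+4)/2^{k+1},&l<k.\end{cases}$$

*The upper bound also holds with either standard opening, and with derivatives of any orders in the last $l$ places.*

*Proof.* Put $\beta_m=\min(2^{m-1-k},1)$. Direct summation gives

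$$\sum_{m=1}^{l+1}\pi_m\beta_m=\begin{cases}\Gamma,&l\ge k,\\\Gamma-2^{-k},&l<k.\end{cases} \tag{3.5}$$

*Upper bound.* By (3.2), $d_{k-m+1}\ge c\rho^{\beta_m}$ for all $m\ge1$.

Suppose first that the second alternative in (3.3) holds, and take $a=1$. If $|z|\le c_0\Delta_1$, then Lemma 3.1(b) applies for all $m$. We may take $e_m=\beta_m$, and (3.5) gives the bound.

Otherwise let $\mu\le k$ be the least positive integer with $|z|>c_0\Delta_{k-\mu+1}$. Then $|z|\ge c\rho^{\beta_\mu}$. Using Lemma 3.1(b) for $m<\mu$ and Lemma 3.1(a) for $m\ge\mu$, we may take

$$e_m=\beta_m\quad(m<\mu),\qquad e_\mu=2\beta_\mu,\qquad e_m=\beta_\mu\quad(m>\mu).$$

Thus $e_\mu-\beta_\mu=\beta_\mu$, while $e_m-\beta_m\le-\beta_\mu$ for $m>\mu$. There are three possibilities.

- If $\mu\le l$, then $\pi_\mu=\sum_{m>\mu}\pi_m$, so the sum in (3.5) does not increase.
- If $\mu=l+1$, then $l<k$, and the sum increases by $2^{-l}\beta_{l+1}=2^{-k}$.
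- If $\mu>l+1$, the sum is unchanged.

In each case $\sum\pi_me_m\le\Gamma$.

Now suppose that $B\ge c\rho^{3/4}$, and take $a=3/4$. Then $|z|\ge c\rho^{3/4}$ as well. With $\beta'_m=\min(\beta_m,3/4)$, Lemma 3.1(a) allows $e_1=\beta_1+\beta'_2$ and $e_m=\beta'_{m+1}$ for $m\ge2$. Hence

$$\sum\pi_me_m\le\begin{cases}(2k+2)2^{-k-1},&l\ge k,\\(2l+5)2^{-k-1},&1\le l<k,\\2^{1-k}+1/4,&l=0.\end{cases}$$

Since $k2^{-k-1}\le1/4$, each of these is at most $\Gamma+1/4$. By (3.4), the upper bound follows.

*Construction.* Now put $\varepsilon=|F(x)|$, $T=\log(1/\varepsilon)$ and $\rho=\varepsilon^{2^{j-1}}$. We write $\approx$ for equality up to constants and fixed powers of $T$. Such factors do not affect the order.

Let $z_1=c_1=x$ and $h_1=\varepsilon$. Define

$$h_{i+1}=Th_1\cdots h_i,\qquad z_{i+1}=c_i+h_{i+1},$$

where, for $i\ge2$, $c_i$ is the zero of the polynomial interpolating $F$ at $z_1,\dots,z_i$. Here and below we take the zero within $\sqrt\varepsilon$ of $x$. It exists and is unique for small $\varepsilon$, since the derivative of the interpolant is $F'(x^*)+o(1)$ on that interval.

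The interpolation error gives $c_i-x^*=O(h_1\cdots h_i)$, so $z_{i+1}-x^*\sim h_{i+1}$. Let $\Delta_1<\dots<\Delta_j$ be the distances from $x^*$ to $z_1,\dots,z_j$. Then

$$\Delta_i=o(\Delta_{i+1}),\quad\Delta_i\approx\rho^{2^{-i}}\quad(i<j),\qquad B:=|\omega_j(x^*)|\approx\rho.$$

If $l\ge k$, evaluate $F^{(k)}$ at $z=z_{j+1}$. If $l<k$, evaluate it at the zero $z$ of

$$\big(\omega_j(t)(t-c_j)^{l+1}\big)^{(k)}$$

nearest to $c_j$. To locate this zero, rescale so that $x^*$ becomes $0$ and the node at distance $\Delta_{k-l}$ becomes $1$. After normalization, the polynomial in parentheses tends to $\tau^k(\tau-1)$. Hence $|z-x^*|\sim\Delta_{k-l}/(k+1)$.

For $m=0,\dots,l$, define $v_m$ as follows. Let $H$ interpolate $F$ at the zeros of $\Omega=\omega_j\prod_{i<m}(t-v_i)$. Then $F=H+\Omega g$, where the divided difference $g$ has uniformly bounded derivatives. Let $v_m$ be the zero of $H+\kappa\Omega$, where

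$$\kappa=\frac{F^{(k)}(z)-H^{(k)}(z)}{\Omega^{(k)}(z)}=\frac{(\Omega g)^{(k)}(z)}{\Omega^{(k)}(z)}.$$

If $v_m$ is already a function node, it is an exact zero and we stop. Otherwise the output is $v_l$.

Put $d=\Delta_{k-m}$ for $m<k$ and $d=h_{j+1}$ for $m\ge k$, so that $d\approx\rho^{\beta_{m+1}}$. Inductively, the earlier $v_i$ lie within $O(B)$ of $x^*$. For $m<k$, exactly $k$ zeros of $\Omega$ lie within $O(d)$ of $z$. For $m\ge k$, exactly $m$ zeros lie at $x^*+o(d)$, and $z-x^*\sim d$. In both cases the distances of the other zeros from $z$, divided by $d$, tend to infinity. Expanding derivatives as sums of products shows that $\Omega^{(k)}(z)\ne0$ and

$$|\Omega^{(k-i)}(z)|\le Cd^i|\Omega^{(k)}(z)|\qquad(0\le i\le k).$$

By Leibniz's rule, $\kappa-g(x^*)=O(d)$. Therefore

$$|v_m-x^*|\le CB\,d\prod_{i<m}|v_i-x^*|. \tag{3.6}$$

This recursion gives the order $2^{n-2}(1+\sum\pi_m\beta_m)$, which settles the case $l\ge k$.

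If $l<k$, Taylor expansion at the last step $m=l$ gives more:

$$\kappa-g(x^*)=g'(x^*)\,\frac{(\Omega(t)(t-x^*))^{(k)}(z)}{\Omega^{(k)}(z)}+O(d^2).$$

By the choice of $z$, the numerator vanishes when $v_0,\dots,v_{l-1},x^*$ are all replaced by $c_j$. Each replacement changes it by $O(B|\Omega^{(k)}(z)|)$. Thus $d$ in (3.6) may be replaced by $B+d^2\approx\rho^{2\beta_{l+1}}$. This adds $\pi_{l+1}\beta_{l+1}=2^{-k}$ to the sum in (3.5), as required. ∎

THEOREM 3.4. *Let $n\ge3$, and fix either standard opening. A pattern admits a method of order $2^{n-1}$ on $C^\infty$ if and only if*

$$k_3=\dots=k_{n-1}=0\ \text{ and }\ k_n\le1,\qquad\text{or}\qquad n=3\ \text{ and }\ k_3=2.$$

*Every other pattern with that opening has order at most $7\cdot2^{n-4}$.*

*Proof.* Suppose that the pattern is not listed. Define $j,k,l$ by its first derivative evaluation after the opening. By (3.4) with $a=1$, it suffices to achieve $\sum\pi_me_m\le3/4$.

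First let $l\ge1$, so that $\pi_1=1/2$ and $\pi_2\ge1/4$.

- If $|z|>c_0\Delta_1$, every $d_i$ is at least $c\rho^{1/2}$. Lemma 3.1(a) allows $e=(1,\frac12,\frac12,\dots)$.
- If $|z|\le c_0\Delta_1$ and $k=1$, Lemma 3.1(b) allows $e=(\frac12,1,1,\dots)$.
- If $|z|\le c_0\Delta_1$ and $k\ge2$, then $d_1\cdots d_k\ge cB$. Lemma 3.1(b) gives $\theta_m\ge c\rho^{m-k+1}$ for $m\ge k$. Since $\theta_m$ is nonincreasing, we may take $e=(1,0,1,1,\dots)$.

In all three cases the sum is at most $3/4$.

Now let $l=0$. Then $k\ge2$, and either $j\ge3$ or $k\ge3$. Lemma 3.1(a) and (3.2) give $\theta_1\ge cd_{k-1}d_k\ge c\rho^{3/4}$. This proves the bound.

It remains to realize the listed patterns. Those with $k_n=0$ are in [8]. For $k_n=1$, use the construction of Theorem 3.3 with $k=1$ and $l=0$. For $n\ge4$ it also works with the opening $F(x),F'(x)$, on taking $z_2=x$ and $h_2=h_1$, since the only separation needed is $\Delta_1=o(\Delta_2)$.

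The same construction applies to $(0,0,2)$. There $j=k=2$ and $d\approx\varepsilon$, so the error bound is $B(B+d^2)\approx\varepsilon^4$. The patterns $(0,1,1)$ and $(0,1,2)$ have order four by [6] and [2]. ∎

REMARK 3.5. 1. The number $7\cdot2^{n-4}$ is attained for every $n\ge4$, by Theorem 3.3 with $k=l=1$.

2. Theorem 3.3 does not cover $j\le k$, and Theorem 3.4 does not cover other openings, such as $F$ and $F'$ at different points. Theorem 2.3 has neither restriction.

**4. Examples.** We apply the results to the setting of [1].

EXAMPLE 4.1. Formulas (1.3) and (2.1) give the following values.

| $s$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | $\lambda$ |
|---|---|---|---|---|---|---|
| $2$ | 2 | 3 | 5 | 8 | 13 | 1.618 |
| $5/2$ | 2 | 3.5 | 6 | 10.5 | 18.25 | 1.740 |
| $3$ | 2 | 4 | 7 | 13 | 24 | 1.839 |
| $4$ | 2 | 4 | 8 | 15 | 29 | 1.928 |

Thus a four-evaluation method of order six on $C^s$ exists exactly when $s\ge5/2$. With a $q$-Hölder third derivative, the maximal scalar order is $7+q$, compared with $5+q$ in [12].

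EXAMPLE 4.2. The evaluations (1.2) have pattern $(0,1,2,0)$. By Theorem 3.4, no choice of the last two nodes or of the formulas gives order above seven. For smooth scalar equations, seven is attained if the shift $1/3$ is replaced by $\vartheta=(3-\sqrt3)/6$. Put

$$u=\frac{F(x)}{F'(x)},\qquad z=x-\vartheta u,\qquad v=x-u-\frac{F''(z)}{2F'(x)}u^2.$$

Let $P$ be the polynomial of degree at most three matching $F(x),F'(x),F''(z),F(v)$. It is unique for $x$ near $x^*$, because $\vartheta\ne1/3$. Define

$$w=\frac{F(v)}{P'(v)},\qquad x_+=v-w-\frac{F''(z)}{2F'(x)}w^2.$$

With $h=v-x$ we have $v-x^*=O(h^3)$ and $z-x=\vartheta h+O(h^2)$. For fixed nodes, $F'(v)-P'(v)$ is linear in $F$ and vanishes on cubics. The Taylor remainder of order five contributes $O(h^4)$ to it.

For the quartic term, the interpolation error is a multiple of $(t-x)^2(t-v)(t-\xi)$ whose second derivative vanishes at $z$. Since $6\vartheta^2-6\vartheta+1=0$, this forces $\xi=v+O(h^2)$. So the quartic term also contributes $O(h^4)$.

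Hence $x_+$ differs by $O(h^7)$ from a Chebyshev step taken at $v$, whose error is $O(h^9)$. The maximal scalar order for the pattern of (1.2) is therefore exactly seven.
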